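# Selection drives cooperation toward a freezing transition in stochastic multiplicative growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharing a fluctuating resource raises its long-term growth rate, but simulations find that natural selection supports sharing only when lifetimes exceed a threshold. Here we ask what sets this threshold and where the evolution of sharing stops. We consider a Wright–Fisher population of $N$ agents with equal drift and independent noise of volatility $\sigma$, who share for a time $T$ in random groups of fixed size $G$. We let $N\to\infty$ with $\sigma^2T/\ln N\to\theta\in(0,\infty)$. For small changes of a positive sharing rate, we prove that selection favors less sharing if $\theta\le2$ and more sharing if $\theta\ge2G$. In between, it points from both sides to the rate at which the population's wealth undergoes the freezing transition of the random energy model. Under rare and small mutations, the population therefore tunes itself to a critical point. For couples we find this point explicitly.

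***Introduction.—*** Pooling risk is one of the simplest reasons to cooperate. When wealth grows multiplicatively, fluctuations lower its typical growth rate, and agents who share recover part of the loss [1–3]. Fant, Mazzarisi, Panizon and Grilli [4] showed that this benefit can survive the temptation to cheat. In their model, the $G$ members of a group contribute to a common pool at individual rates $a_i$:

$$
dx_i=\mu x_i\,dt+\sigma x_i\,dW_i+\Big(\frac1G\sum_{j=1}^G a_jx_j-a_ix_i\Big)dt. \tag{1}
$$

For two identical agents who maximize long-term growth, the best reply to any positive rate is a higher rate. The same authors simulated a Wright–Fisher population in which couples share for a time $T$ and then reproduce in proportion to their wealth. Sharing evolved only above a threshold $T^*$. They interpreted the simulations through the maximization of expected log-wealth, and left the threshold as a numerical observation.

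Expected log-wealth does not involve the population size $N$. Yet $N$ must matter when different groups experience independent noise. In a large population luck averages out, and variance in offspring number is penalized only at order $1/N$ [5]. This averaging has a limit. A sum of $N$ independent geometric Brownian motions is the partition function of the random energy model [6,7]. It freezes at time $2\ln N/\sigma^2$, after which a few lucky terms dominate [8,9].

Such skewed offspring numbers have been studied both for neutral genealogies [10,11] and for mutants with a prescribed advantage [12,13]. In those works the skew is a fixed parameter. In Eq. (1) it is controlled by the evolving trait, because sharing reduces the fluctuations that cause freezing. On which side of the transition does evolution leave the population?

In this Letter we show that, for $2<\sigma^2T/\ln N<2G$ and large $N$, rare and small mutations bring the population to the transition itself. We prove this for every fixed $G\ge2$ by bounding fixation probabilities in the finite population. We then examine large mutations in couples, and the equilibria of polymorphic populations. All proofs are in the Supplemental Material (SM).

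***Freezing of the population's wealth.—*** The population size $N$ is a multiple of $G$. In each generation the agents are split uniformly at random into groups of size $G$. They start from $x_i(0)=1$ and follow Eq. (1) for a time $T$, with independent Brownian motions $W_i$ and strictly positive rates. Each of the $N$ offspring then picks a parent independently, with probability proportional to $x_i(T)$, and inherits the parent's rate.

The drift cancels from these probabilities, so we set $\mu=0$. We measure time in units of $1/\sigma^2$ and rates in units of $\sigma^2$. Throughout,

$$
N\to\infty,\qquad T/\ln N\to\theta\in(0,\infty).
$$

The letter $c$ denotes positive constants that do not depend on $N$.

Let $X_t=\sum_ix_i(t)$ be the wealth of a group with rates $a=(a_1,\dots,a_G)$. Its mean is always $G$. Its fluctuations are described by

$$
\Lambda_a(p)=\lim_{t\to\infty}\frac1t\ln\mathbb E X_t^p,\qquad h_a=\Lambda_a'(1). \tag{2}
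$$

The histories that carry the mean have probability about $e^{-h_aT}$, so a sample of order $N$ contains them only if $\theta h_a<1$. We call a group *liquid*, *critical* or *frozen* according as $\theta h_a$ is below, equal to or above $1$. When all members use the rate $\alpha$, we write $h(\alpha)$ for $h_a$.

**Theorem 1.** *The function $h$ is continuous and strictly decreasing, with $h(0^+)=1/2$ and $h(\infty)=1/(2G)$. For $G=2$,*

$$
\frac1{h(\alpha)}=2\Big(1+\frac{K_0(\alpha)}{K_1(\alpha)}\Big), \tag{3}
$$

*where $K_0,K_1$ are modified Bessel functions. If all $N$ agents use the rate $\alpha$, the following hold with probability tending to one.*

- *If $\theta h(\alpha)<1$, the total wealth is $(1+o(1))N$, and the richest group holds a fraction at most $N^{-c}$ of it.*
- *If $\theta h(\alpha)>1$, the total wealth is at most $N^{1-c}$, and the richest group holds a fraction $N^{-o(1)}$ of it.*

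For $2<\theta<2G$ there is thus a unique *freezing rate* $\alpha^*$, defined by

$$
\theta\,h(\alpha^*)=1. \tag{4}
$$

We set $\alpha^*=0$ for $\theta\le2$ and $\alpha^*=\infty$ for $\theta\ge2G$. The population is frozen below $\alpha^*$ and liquid above it.

***Selection points to the freezing rate.—*** Let $P_{\rm fix}(\beta|\alpha)$ be the probability that one mutant with rate $\beta$ takes over a population with rate $\alpha$. A neutral mutant does so with probability $1/N$. We write $\beta\succ\alpha$ if, for some $c>0$ and all large $N$,

$$
P_{\rm fix}(\beta|\alpha)\ge N^{-1+c}\qquad\text{and}\qquad P_{\rm fix}(\alpha|\beta)\le N^{-1-c}.
$$

Our main result is the following.

**Theorem 2.** *Fix $G\ge2$, $\theta\in(0,\infty)$ and a compact interval $J\subset(0,\infty)$. There is $\delta>0$ such that, for all $\alpha<\beta$ in $J$ with $\beta-\alpha\le\delta$:*

*(a) if $\beta\le\alpha^*$, then $\beta\succ\alpha$;*

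*(b) if $\alpha>\alpha^*$, then $\alpha\succ\beta$.*

*If $\theta\le2$, then $\alpha\succ\beta$ for all $0<\alpha<\beta$.*

**Corollary.** *Let the rates lie on a finite grid in $J$ with gaps at most $\delta$. Let each offspring mutate to each neighboring grid point with the same probability. Send this probability to zero, and then $N\to\infty$. The stationary law concentrates on monomorphic populations whose rate is the last grid point not exceeding $\alpha^*$ or the first one exceeding it.*

The two phases reward different things. In a liquid population all groups contribute the same mean wealth, so only its division matters. As $T\to\infty$,

$$
\mathbb E\,x_i(T)\to m_i(a)=\frac{G/a_i}{\sum_j1/a_j}, \tag{5}
$$

and the member who shares least receives most.

In a frozen population the next generation descends from the luckiest groups. Order $N$ groups with rates $a$ produce a total wealth $N^{\phi_a+o(1)}$, where

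$$
\phi_a=\min_{0<p\le1}\frac{1+\theta\Lambda_a(p)}{p}. \tag{6}
$$

For frozen groups the minimum lies at some $p<1$, so selection acts on a concave function of wealth. A small increase in sharing raises $\phi_a$. This gains a power of $N$, which outweighs any loss in the division. The gain disappears once the population melts, and there the direction of selection reverses.

The threshold horizon, in the original units, is therefore

$$
T^*\sim\frac{2\ln N}{\sigma^2}
$$

for every fixed group size. The selected rate diverges at a second threshold, $G$ times larger, with $\alpha^*\sim(G-1)/(2G-\theta)$. For couples, it solves

$$
\frac{K_0(\alpha^*)}{K_1(\alpha^*)}=\frac\theta2-1,\qquad 2<\theta<4.
$$

It rises continuously from zero, as $(\theta-2)/(2|\ln(\theta-2)|)$.

***Robustness to large mutations and to polymorphism.—*** For couples, residents just on the liquid side of $\alpha^*$ also resist large mutations.

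**Theorem 3.** *Let $G=2$ and $2<\theta<4$, and fix any positive $\beta\ne\alpha^*$. For every $\alpha>\alpha^*$ sufficiently close to $\alpha^*$, there is $c>0$ such that $P_{\rm fix}(\beta|\alpha)\le N^{-1-c}$ for large $N$.*

The transition also constrains populations in which several rates coexist. Let $\mathcal A$ be a finite set of positive rates from which no critical group can be formed. This excludes finitely many values of $\theta$. For a frequency vector $f$ on $\mathcal A$, define

$$
w_f(a_1)=\sum_{a_2,\dots,a_G\in\mathcal A}f_{a_2}\cdots f_{a_G}\,m_1(a)\,\mathbb 1\{\theta h_a<1\},\qquad \bar w_f=\sum_{\alpha}f_\alpha w_f(\alpha).
$$

**Theorem 4.** *Let $G\ge2$. Suppose that the frequencies in one generation converge to $f$, with $\bar w_f>0$. Without mutation, those in the next generation converge in probability to $f_\alpha w_f(\alpha)/\bar w_f$.*

*Suppose also that $f$ is an equilibrium, meaning that $w_f(\beta)\le\bar w_f$ for all $\beta\in\mathcal A$. Then every rate $\alpha>\min\mathcal A$ in its support occurs in a liquid group, formed from the support, that freezes if that member switches to the next lower rate in $\mathcal A$.*

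The limit is a bargaining game. A group receives its full mean wealth if its members share enough to keep it liquid, and receives nothing otherwise. It resembles the Nash demand game [14], with a feasibility boundary created by the finite size of the population.

***Discussion.—*** On horizons of order $\ln N$, the selected sharing rate depends on population size, and so cannot be obtained by maximizing expected log-wealth. Between the two thresholds, a larger population at the same horizon evolves less sharing. Evolution toward the edge of a glassy phase has been reported numerically in an agent-based spin-glass model [15]. Here it follows from individual selection on a single trait, and the critical point can be computed.

Our results are asymptotic in $\ln N$ and concern the continuous-time model. We do not fit the discrete-time simulations of Ref. [4], and we do not treat rates equal to zero. Theorem 4 describes equilibria but does not assert convergence to them.

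It would be interesting to resolve the critical window. At its critical point, the partition function of the random energy model is asymptotically half its mean [7]. This suggests that the best rate at finite $N$ lies slightly above $\alpha^*$. We also expect the evolved population to have a Bolthausen–Sznitman genealogy, as in the borderline case of Ref. [10]. We have proved neither statement.

## Supplemental Material

We write $|x|=\sum_ix_i$, $\|x\|$ for the Euclidean norm, $\mathbf 1=(1,\dots,1)$, and $\Delta$ for the probability simplex in $\mathbb R^G$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-n})$ for every $n$. Estimates involving $N$ are meant for large $N$.

### S1. Moments of a single group

The solution of Eq. (1) is $x(t)=M_tx(0)$ for a random matrix $M_t$. Its generator is

$$
\mathcal L_a=\frac12\sum_ix_i^2\partial_i^2+(Q_ax)\cdot\nabla,\qquad (Q_ax)_i=\frac1G\sum_ja_jx_j-a_ix_i .
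$$

The matrix $Q_a$ describes a Markov chain that jumps from site $i$, at rate $a_i$, to a uniformly chosen site. Since $\mathbb EM_t=e^{tQ_a}$, Eq. (5) follows. By time reversal, $M_t^\top$ has the law of the propagator of the system with $Q_a^\top$ in place of $Q_a$. Call its generator $\mathcal L_a^*$.

By the Feynman–Kac formula, $(M_1)_{ij}$ equals $(e^{Q_a})_{ij}$ times an average, over paths of the chain, of variables $e^{\xi-1/2}$ with $\xi$ standard Gaussian. Jensen's inequality shows that the entries of $M_1$ have moments of all real orders, bounded locally uniformly in $a$.

For $u\in\Delta$, every coordinate of $M_1u/|M_1u|$ is at least

$$
R=\frac{\min_{ij}(M_1)_{ij}}{\sum_{ij}(M_1)_{ij}},
$$

and $1/R$ has all moments. Applying this to the last unit of time gives the **share bound**: for any $\zeta>0$, w.o.p. every agent holds at least a fraction $N^{-\zeta}$ of her group's final wealth.

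We use the following result of Buraczewski, Damek, Guivarc'h and Mentemeier [16, Proposition 3.1], rescaled from the sphere to the simplex.

> Let $M$ be a random matrix with positive entries and $\mathbb E\|M\|^p<\infty$, where $p>0$. Let $\kappa(p)$ be the limit of the $n$th root of the $p$th moment of the norm of a product of $n$ independent copies. There is exactly one probability measure $\nu$ on $\Delta$ such that $\int\mathbb EF(Mu)\,\nu(du)=\kappa(p)\int F\,d\nu$ for all continuous $p$-homogeneous $F$. The same holds for $M^\top$, with the same $\kappa(p)$.

Let $\nu_{a,p}$ and $\nu^*_{a,p}$ be these measures for $M_1$ and $M_1^\top$. For constant $a$, uniqueness implies that they coincide and are exchangeable.

**Lemma 1.** *For $p>0$ the limit in Eq. (2) exists, and $\Lambda_a$ is convex and continuously differentiable. Both measures are weakly continuous in $(a,p)$. Under them, $1/\min_iu_i$ has moments of all orders, bounded locally uniformly. If $F$ is $p$-homogeneous and $C^2$ near $\Delta$, then*

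$$
\int\mathcal L_aF\,d\nu_{a,p}=\Lambda_a(p)\int F\,d\nu_{a,p}, \tag{7}
$$

*and likewise for $\mathcal L_a^*$ and $\nu_{a,p}^*$. In particular,*

$$
\Lambda_a(p)=p(p-1)H_a(p),\qquad H_a(p)=\frac12\int\|u\|^2d\nu_{a,p}\in\Big[\frac1{2G},\frac12\Big), \tag{8}
$$

*and $h_a=H_a(1)$.*

*Proof.* Let $P_t$ be the operator $F\mapsto\mathbb EF(M_t\,\cdot)$ on $p$-homogeneous functions. Any eigenmeasure of $P_1$ is carried by the interior of $\Delta$. Since

$$
(\min_iu_i)\,X_t\le|M_tu|\le X_t, \tag{9}
$$

its eigenvalue must be $\kappa(p)$.

The operators $P_t$ commute, so uniqueness makes $\nu_{a,p}P_t$ a multiple of $\nu_{a,p}$. By the semigroup property this multiple is $\kappa(p)^t$. Equation (9) then gives $\mathbb EX_t^p\asymp\kappa(p)^t$. Hence $\Lambda_a=\ln\kappa$, which is convex by Hölder's inequality. Itô's formula gives Eq. (7), and the choice $F=|x|^p$ gives Eq. (8).

The eigenvalue equation yields

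$$
\kappa(p)\int(\min_iu_i)^{-n}d\nu_{a,p}\le\mathbb E[X_1^pR^{-n}],\qquad \kappa(p)\ge\mathbb E\min_{ij}(M_1)_{ij}^p .
$$

This proves the moment bound. The operator $P_1$, viewed on $C(\Delta)$, is strongly continuous in $(a,p)$. A weak limit of eigenmeasures is therefore an eigenmeasure of the limiting operator, and uniqueness gives continuity. The starred case is identical.

For differentiability, put $S=u\cdot v$. The generator $\mathcal L_a$ acting on $u$ and the generator $\mathcal L_a^*$ acting on $v$ agree on $S^p$. Apply Eq. (7) to $|x|^\epsilon(x\cdot v)^p$ and integrate over $v$. With respect to $\nu_{a,p+\epsilon}\otimes\nu^*_{a,p}$, this gives

$$
\frac{\Lambda_a(p+\epsilon)-\Lambda_a(p)}{\epsilon}\iint S^p=\iint\Big[\frac{\epsilon-1}2\|u\|^2S^p+pS^{p-1}\sum_iu_i^2v_i\Big].
$$

The integrands are bounded and continuous, so the limit $\epsilon\to0$ exists. A differentiable convex function is $C^1$. ∎

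### S2. Effect of the sharing rates

When all members change their rate together, a non-strict monotonicity of concave moments is known from Junk's comparison theorem [17]. We need a strict statement that also covers mixed groups.

**Lemma 2.** *Fix a compact interval $J\subset(0,\infty)$ and $p_{\min}\in(0,1)$. There is $\delta>0$ such that*

$$
H_{\beta\mathbf 1}(p)<H_a(p)<H_{\alpha\mathbf 1}(p)
$$

*for all $\alpha<\beta\le\alpha+\delta$ in $J$, all nonconstant $a\in\{\alpha,\beta\}^G$, and all $p\in[p_{\min},1]$.*

*Proof.* Let $b>0$ be a scalar. Apply $\mathcal L_a$ in $u$ and $\mathcal L^*_{b\mathbf 1}$ in $v$ to $S^p$. The second-order terms coincide. Subtract the two results and integrate against $\nu_{a,p}\otimes\nu^*_{b\mathbf 1,p}$. Since $v\cdot Q_au=-\sum_ia_iu_i(v_i-1/G)$, Eq. (7) gives

$$
\big(\Lambda_a(p)-\Lambda_{b\mathbf 1}(p)\big)\iint S^p=-p\sum_i(a_i-b)\iint S^{p-1}u_i\Big(v_i-\frac1G\Big).
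$$

The vector $v$ is exchangeable and independent of $u$, so we may replace $S^{p-1}$ by $S^{p-1}-1$. Put $\ell_p(S)=\int_1^Ss^{p-2}ds$. Dividing by $p(p-1)$,

$$
\big(H_a(p)-H_{b\mathbf 1}(p)\big)\iint S^p=-\sum_i(a_i-b)D_i,\qquad D_i=\iint\ell_p(S)\,u_i\Big(v_i-\frac1G\Big). \tag{10}
$$

For $p\le1$ we have $|\ell_p(S)|\le1/S\le1/\min_iu_i$. By Lemma 1, all these integrals converge and $D_i$ is continuous in $(a,b,p)$. In particular, Eq. (10) extends to $p=1$.

At $a=b\mathbf 1$ all the $D_i$ are equal, and $S$ has mean $1/G$. Summing over $i$ gives

$$
G\,D_i=\operatorname{Cov}\big(\ell_p(S),S\big).
$$

Since $\ell_p$ is strictly increasing, this is positive unless $S$ is constant. By exchangeability,

$$
\operatorname{Var}S=\frac{\big(2H_{b\mathbf 1}(p)-1/G\big)^2}{G-1},
$$

which vanishes only if $\nu_{b\mathbf 1,p}$ is the point mass at $\mathbf 1/G$. That would contradict Eq. (7) for $F=(x_1-x_2)^2|x|^{p-2}$, because $F=0<\mathcal L_{b\mathbf 1}F$ at that point.

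By continuity and compactness, all $D_i$ are positive whenever $b\in J$, $p\in[p_{\min},1]$ and $\max_i|a_i-b|\le\delta$, for some $\delta>0$. Apply Eq. (10) with $b=\alpha$ and with $b=\beta$. ∎

It follows that $h$ is continuous and strictly decreasing. To find its limits, apply Eq. (7) with $p=1$ to $F=\|x\|^2/|x|$. With $e_i$ the vertices of $\Delta$,

$$
2\alpha\Big(2h(\alpha)-\frac1G\Big)=\int\sum_iu_i^2\|e_i-u\|^2\,d\nu_{\alpha\mathbf 1,1}.
$$

The integrand is bounded and vanishes only at the vertices. As $\alpha\to0$, the measure must concentrate there, so $h\to1/2$. As $\alpha\to\infty$, we get $h\to1/(2G)$, so the measure concentrates at the center. The right side then tends to $(G-1)/G^2$, which gives $1/h(\alpha)=2G-(G-1+o(1))/\alpha$.

### S3. Sums over groups

This section adapts standard estimates for the random energy model [6,7]. Write $X=X_T$ and $\lambda_a=\theta\Lambda_a$, so that $\mathbb EX^p=N^{\lambda_a(p)+o(1)}$. The function

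$$
r_a(p)=p\lambda_a'(p)-\lambda_a(p)
$$

is continuous and nondecreasing, with $r_a(0^+)=0$ and $r_a(1)=\theta h_a$.

Under the law tilted by $X^p$, Chernoff's bound and differentiability give $\ln X/\ln N\to\lambda_a'(p)$ in probability. Undoing the tilt, for every $p,\zeta>0$,

$$
\mathbb P\big(X\ge N^{\lambda_a'(p)-\zeta}\big)\ge N^{-r_a(p)-\zeta}. \tag{11}
$$

Let $p_a$ be the smallest $p\le1$ with $r_a(p)=1$, or $p_a=1$ if there is none. The derivative of $(1+\lambda_a(p))/p$ is $(r_a(p)-1)/p^2$. Hence $p_a$ attains the minimum in Eq. (6), and

$$
\phi_a=1-r_a(p_a)+\lambda_a'(p_a).
$$

Frozen groups have $\phi_a<1$ and $p_a<1$. All other groups have $\phi_a=1$. Equation (8) gives $1\ge\phi_a\ge1/p_a-\theta/2$, so

$$
p_a\ge p_{\min}:=\frac{2}{2+\theta}.
$$

**Lemma 3.** *Let $Y\le X$ be the combined final wealth of a fixed nonempty set of members of a group with rates $a$. Fix $\zeta>0$. Sums of independent copies satisfy the following.*

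*(a) A sum of at most $N$ copies of $X$ is below $N^{\phi_a+\zeta}$ with probability tending to one.*

*(b) For some $\eta>0$, a sum of at least $N^{1-\eta}$ copies of $X$ exceeds $N^{\phi_a-\zeta}$ w.o.p.*

*(c) If $s>\theta h_a$, a sum of $n\ge N^s$ copies of $Y$ is at least $(1-\zeta)n\,\mathbb EY$ w.o.p.*

*(d) If the group is not critical, a sum of $n\le N$ copies of $Y$ exceeds $n\,\mathbb EY+\zeta N$ with probability at most $nN^{-1-c}$.*

*Proof.* (a) Apply Markov's inequality to the $p_a$th power of the sum, using subadditivity of $y\mapsto y^{p_a}$.

(b) Choose $p<p_a$ with $1-r_a(p)+\lambda_a'(p)>\phi_a-\zeta/2$. Then $r_a(p)<1$. By Eq. (11), the number of copies exceeding $N^{\lambda'_a(p)-\eta}$ is binomial with mean at least $N^{1-r_a(p)-2\eta}$. For small $\eta$ this is a positive power of $N$, so the number is at least half its mean w.o.p. These copies suffice.

(c) Choose $s'\in(\theta h_a,s)$ and $q\in(1,2]$ with $\lambda_a(q)<(q-1)s'$. Put $t=N^{-s'}$, so that $t^{q-1}\mathbb EY^q\to0$. The inequality $e^{-y}\le1-y+y^q$ for $y\ge0$ gives

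$$
\mathbb Ee^{-tY}\le e^{-t(\mathbb EY-o(1))}.
$$

By Eq. (5), $\mathbb EY$ is bounded away from zero. Chernoff's bound therefore gives a failure probability at most $\exp(-cN^{s-s'})$.

(d) The function $1+\lambda_a(q)-q$ vanishes at $q=1$, with nonzero slope $\theta h_a-1$. So it is negative at some $q\in(0,2]$. If $q<1$, argue as in (a). If $q>1$, use the von Bahr–Esseen inequality [18], which states that $\mathbb E|\sum_i\xi_i|^q\le2\sum_i\mathbb E|\xi_i|^q$ for independent centered variables and $1\le q\le2$. In both cases the probability is at most $nN^{\lambda_a(q)-q+o(1)}$. ∎

These estimates give the two alternatives in Theorem 1. In the liquid case, (c) and (d) control the total wealth. A union bound with the $q$th moment from (d) controls the richest group. In the frozen case, (a) bounds the total. Since $\lambda_a'(p_a)=\phi_a$, the proof of (b) produces a group with wealth $N^{\phi_a-o(1)}$.

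### S4. Fixation probabilities

Consider one resident rate and one mutant rate. An index $j=0,\dots,G$ now refers to a group with $j$ mutants. Let $k_t$ be the number of mutants in generation $t$.

In a given generation, let $A$ be the mutants' final wealth and $Z$ the total. The next mutant count is binomial with parameters $N$ and $A/Z$. The chain is almost surely absorbed at $0$ or $N$.

We need two facts about the random grouping of $k$ mutants.

- **(G1)** Let $k\le\epsilon N$ with $2G\epsilon\le1$, and let $U$ count the mutants who share a group with another mutant. Seat the mutants one at a time. Each joins a group already containing a mutant with conditional probability at most $2G\epsilon$. Thus $U$ is stochastically at most $2\,\mathrm{Bin}(k,2G\epsilon)$.
- **(G2)** By Azuma's inequality for random permutations, w.o.p. the number of groups with $j$ mutants is $\frac NG\binom Gj(k/N)^j(1-k/N)^{G-j}+O(N^{2/3})$, uniformly in $k$.

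**Lemma 4 (extinction).** *Assume one of the following.*

*(i) $\phi_j<\phi_0$ for all $j\ge1$.*

*(ii) The mutant has the higher rate, all-resident groups are liquid, and no composition is critical.*

*Then there are $\epsilon,c>0$ such that, starting from $k\le\epsilon N$ mutants, their number ever exceeds $\epsilon N$ with probability at most $kN^{-1-c}$.*

*Proof.* It suffices to find $\eta>0$ such that, uniformly for $1\le k\le\epsilon N$,

$$
\mathbb E_k\,k_1\le(1-\eta)k,\qquad \mathbb P_k(k_1>\epsilon N)\le kN^{-1-c}. \tag{12}
$$

Indeed, the probability of first exceeding $\epsilon N$ in generation $t+1$ is then at most $(1-\eta)^tkN^{-1-c}$. Summing over $t$ and decreasing $c$ proves the claim.

(i) Take $\epsilon=1/(2G)$. At least $N/(2G)$ groups contain only residents, so Lemma 3(b) gives $Z\ge N^{\phi_0-\zeta}$ w.o.p. On this event, a group with $j\ge1$ mutants contributes at most $(XN^{\zeta-\phi_0})^{p_j}$ to $A/Z$. There are at most $k$ such groups. Hence

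$$
\mathbb E_k\,k_1\le k\max_{j\ge1}N^{p_j(\phi_j-\phi_0+\zeta)+o(1)}+O(N^{-1})\le kN^{-c}
$$

for small $\zeta$. Markov's inequality gives the second bound in Eq. (12).

(ii) By Eq. (5), a mutant who is alone in her group has mean wealth below $1-5\eta$, for some $\eta>0$. Every agent has mean wealth at most $G$. Given the grouping, $A$ therefore has mean at most $(1-5\eta)k+GU$.

Choose $\epsilon$ with $5G^2\epsilon\le\eta$. By (G1), $\mathbb E_kA\le(1-4\eta)k$, and the conditional mean of $A$ is at most $(1-4\eta)\epsilon N$ w.o.p. The all-resident groups have total mean wealth at least $(1-G\epsilon)N$. Lemma 3(c) then gives $Z\ge(1-\eta)N$ w.o.p. This proves the first bound in Eq. (12).

Now apply Lemma 3(d) to each composition $j\ge1$. Except with probability $O(kN^{-1-c})$, we have $A\le(1-3\eta)\epsilon N$, and hence $A/Z\le(1-2\eta)\epsilon$. Binomial concentration gives the second bound. ∎

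**Lemma 5 (invasion).** *Assume one of the following.*

*(i) Groups with one mutant are frozen, $\phi_1>\phi_0$, and $\phi_G>\phi_j$ for all $j<G$.*

*(ii) The mutant has the lower rate and all compositions are liquid.*

*Then a single mutant fixes with probability at least $N^{-1+c}$.*

*Proof.* In both cases Lemma 4 applies with the roles of mutant and resident exchanged. Let $\epsilon$ be the resulting constant. Once the mutants number at least $(1-\epsilon)N$, they fix with probability $1-O(N^{-c})$. It remains to reach that level.

(i) Since $\lambda_1'(p_1)=\phi_1>\phi_0$, we can choose $p<p_1$ with $\lambda_1'(p)>\phi_0$. For this choice $r_1(p)<1$. By Eq. (11), for small $\zeta$, the mutant's group has wealth at least $N^{\phi_0+2\zeta}$ with probability at least $N^{-1+c}$.

Independently, Lemma 3(a) shows that all other groups together have less than $N^{\phi_0+\zeta}$, with probability tending to one. The share bound and binomial concentration give, for every fixed $\eta>0$,

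$$
\mathbb P(k_1\ge N^{1-\eta})\ge\tfrac12N^{-1+c}.
$$

Suppose that this event occurs, with $\eta$ small. By (G2), the next generation has at least $N^{1-(G+1)\eta}$ all-mutant groups w.o.p. Fix $\zeta'>0$ with $3\zeta'<\phi_G-\max_{j<G}\phi_j$. If $\eta$ is small enough, Lemma 3(b) shows that these groups own at least $N^{\phi_G-\zeta'}$ w.o.p. By Lemma 3(a), all other groups own at most $GN^{\phi_G-2\zeta'}$ with probability tending to one. Thus $k_2\ge(1-\epsilon)N$ with conditional probability tending to one.

(ii) By Eq. (8), $\lambda_1'(p)\to\infty$ as $p\to\infty$. At the last point where $\lambda_1'=\theta h_1$, we have $r_1=\theta h_1<1$. Choose $p$ slightly beyond this point, so that $r_1(p)<1$ and $\lambda_1'(p)>\theta h_1$. Then choose $s$ and $\zeta>0$ with

$$
\theta h_1<s<s+2\zeta<\min\{1,\lambda_1'(p)\}.
$$

By Eq. (11), the mutant's group has wealth at least $N^{s+2\zeta}$ with probability at least $N^{-1+c}$. Independently, the other groups own at most $2N$ with probability at least $1/2$. The share bound and binomial concentration give $\mathbb P(k_1\ge N^s)\ge\frac14N^{-1+c}$.

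We claim that, for some $\eta>0$, uniformly in $N^s\le k\le(1-\epsilon)N$,

$$
A\ge(1+3\eta)k\quad\text{w.o.p.}
$$

Let $\epsilon'$ be a small constant, and consider two ranges.

- If $k\le\epsilon'N$, then (G1) shows that w.o.p. at least $(1-5G\epsilon')k$ mutants are alone in their groups. By Eq. (5), their mean wealth tends to a constant greater than one. Lemma 3(c), with an exponent between $\theta h_1$ and $s$, gives the claim.
- If $\epsilon'N\le k\le(1-\epsilon)N$, then (G2) shows that every composition occurs at least $cN$ times w.o.p. Mutants have mean wealth one in all-mutant groups, and limiting mean greater than one in every mixed group. Lemma 3(c), applied to each composition, gives the claim.

Given the grouping, $Z$ has mean $N$. By Lemma 3(d), $Z\le(1+\eta)N$ except with probability $O(N^{-c})$. The mutant count therefore grows by a factor at least $1+\eta$, except with probability $O(N^{-c})$. After $O(\ln N)$ generations it exceeds $(1-\epsilon)N$, with probability tending to one. ∎

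**Proof of Theorem 2.** Take $\delta$ from Lemma 2, with $p_{\min}=2/(2+\theta)$.

(a) Here $\theta h(\beta)\ge1$. By Lemma 2 at $p=1$, every composition containing the rate $\alpha$ is frozen. For mixed $a$ and $p_{\min}\le p<1$, the same lemma and Eq. (8) give

$$
\Lambda_{\alpha\mathbf 1}(p)<\Lambda_a(p)<\Lambda_{\beta\mathbf 1}(p).
$$

Evaluating at $p_a$ gives $\phi_{\alpha\mathbf 1}<\phi_a$. If the all-$\beta$ group is frozen, evaluating at $p_{\beta\mathbf 1}$ gives $\phi_a<\phi_{\beta\mathbf 1}$. Otherwise $\phi_{\beta\mathbf 1}=1>\phi_a$. Now Lemma 5(i) applies to a $\beta$ mutant, and Lemma 4(i) to an $\alpha$ mutant.

(b) Here $\theta h(\alpha)<1$, so Lemma 2 shows that all compositions are liquid. Lemma 5(ii) applies to an $\alpha$ mutant, and Lemma 4(ii) to a $\beta$ mutant.

If $\theta\le2$, Eq. (8) shows that every group is liquid. No closeness of the rates is then needed. ∎

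**Proof of the Corollary.** At fixed $N$, as the mutation probability vanishes, the stationary law converges to that of the embedded chain on monomorphic states [19]. This chain moves between neighboring rates with probabilities proportional to $P_{\rm fix}$. It is an irreducible birth–death chain, so its stationary weights satisfy

$$
\frac{\pi(\beta)}{\pi(\alpha)}=\frac{P_{\rm fix}(\beta|\alpha)}{P_{\rm fix}(\alpha|\beta)}
$$

for neighbors $\alpha<\beta$. By Theorem 2, this ratio tends to infinity if $\beta\le\alpha^*$, and to zero if $\alpha>\alpha^*$. ∎

### S5. Couples

Let $G=2$ and $z=\ln(x_1/x_2)$. The measure $\nu_{a,1}$ is invariant for the shares under the law tilted by the martingale $X_t/2$. By Girsanov's theorem, under this law

$$
dz=\Big[\frac{a_2-a_1+a_2e^{-z}-a_1e^{z}}2+\tanh\frac z2\Big]dt+\sqrt2\,dB .
$$

The invariant density is proportional to $\cosh^2(z/2)\,\omega_a(z)$, where

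$$
\omega_a(z)=\exp\frac{(a_2-a_1)z-a_1e^z-a_2e^{-z}}2 .
$$

Since $\|u\|^2=1-1/(2\cosh^2(z/2))$, Eq. (8) gives

$$
\frac1{h_a}=2\Big(1+\frac1{C_a}\Big),\qquad C_a=\frac{\int\cosh z\;\omega_a(z)\,dz}{\int\omega_a(z)\,dz}. \tag{13}
$$

For equal rates, $\omega_a=e^{-\alpha\cosh z}$ and $C_a=K_1(\alpha)/K_0(\alpha)$. This is Eq. (3), and it completes the proof of Theorem 1. The tilted process is Wonham's filter for a two-state signal, and the same integrals give its mean-square error [20].

**Proof of Theorem 3.** We first show that

$$
h_{(\beta,\alpha)}>h(\alpha)\qquad\text{for all }0<\beta<\alpha. \tag{14}
$$

Put $d=(\alpha-\beta)/2$. The even part of $\omega_{(\beta,\alpha)}$ is

$$
e^{-\alpha\cosh z}\cdot e^{d\cosh z}\cosh\big(d(z+\sinh z)\big).
$$

The factor multiplying $e^{-\alpha\cosh z}$ is strictly increasing in $|z|$, so it strictly raises the mean of $\cosh z$. Equation (14) follows from Eq. (13).

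Suppose that $\beta<\alpha^*$. The group $(\beta,\beta)$ is frozen by Theorem 1. The group $(\beta,\alpha^*)$ is frozen by Eq. (14), and by continuity so is $(\beta,\alpha)$ for $\alpha$ near $\alpha^*$. For such $\alpha>\alpha^*$ we have $\phi_1,\phi_2<1=\phi_0$, and Lemma 4(i) applies.

Suppose that $\beta>\alpha^*$. For $\alpha\in(\alpha^*,\beta)$, both unmixed groups are liquid. By Eq. (13), the function $\alpha\mapsto\theta h_{(\beta,\alpha)}-1$ is real analytic on $(0,\infty)$. It is nonzero at $\alpha=\beta$, so its zeros are isolated. The mixed group is therefore not critical for $\alpha>\alpha^*$ close enough to $\alpha^*$, and Lemma 4(ii) applies. ∎

### S6. Polymorphic populations

**Proof of Theorem 4.** As in (G2), the proportions of the group compositions converge to their multinomial values. We consider three kinds of composition.

- Frozen compositions contribute $o(N)$ wealth in probability, by Lemma 3(a).
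- Compositions with vanishing proportion contribute $o(N)$ in probability, by Markov's inequality.
- For the remaining compositions, Lemma 3(c) and (d) give a law of large numbers, with the means in Eq. (5).

The wealth held by agents with rate $\alpha$, divided by $N$, therefore converges in probability to $f_\alpha w_f(\alpha)$. Multinomial sampling gives the first assertion.

At an equilibrium, every $\alpha$ in the support has $w_f(\alpha)=\bar w_f>0$. Let $\alpha^-$ be the next lower rate in $\mathcal A$. Suppose that every liquid group contributing to $w_f(\alpha)$ stays liquid when $a_1=\alpha$ is replaced by $\alpha^-$. Since $m_1(a)$ is strictly decreasing in $a_1$, we would have $w_f(\alpha^-)>\bar w_f$, a contradiction. So one of these groups ceases to be liquid. No group is critical, so it freezes. ∎
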